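# Group Restriction Can Speed Up Gradient Descent Exponentially

Claude

*Autonomous unpublished manuscript*

## Abstract

Steerable CNNs are often given more symmetry than their task has, and the surplus is removed by a *group restriction* before the output. We show that this can turn an exponentially hard training problem into a polynomial one, already for a single reflection. For CNNs with non-overlapping $s\times s$ kernels and a group $G\le \mathrm D_4$, we construct one non-invariant task whose attainable error under any restriction schedule $G_1\ge\dots\ge G_L$ is $1-\frac1L\sum_\ell |G_\ell|/|G|$. Layerwise gradient descent reaches this value at polynomial cost. Noisy gradient methods which treat the weights of a layer alike need cost $2^{\Omega(s^2)}$ to improve on it. Exponential gaps persist for three classes of overlapping kernels. For targets depending on $k$ of $n$ Boolean pixels and a steerable first layer, we determine the optimal trade-off between error and cost, up to a factor $2^{O(k)}$ and a logarithm. For $k=O(\log n)$, a superpolynomial gain over the best conventional procedure turns out to be possible only if the target is *not* invariant.

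## 1 Introduction

The usual argument for equivariant networks is that a symmetric model need not learn the symmetry of its task. Some of their clearest successes are not covered by this argument. Weiler and Cesa [1] improved results on CIFAR and STL-10 with rotation equivariant layers, although these images have a preferred orientation. Their models use group restrictions, which pass to a smaller group at some depth. On upright MNIST, they found that the error tends to fall as the restriction is postponed, and rises again if it is omitted. They attributed this to local patterns which recur in several orientations.

Existing theory mostly concerns invariant targets. For kernel methods, a fixed finite group $G$ is worth a factor of about $|G|$ in sample size [2, 3]. A mismatch between the symmetries of model and task is treated as a source of approximation error [4]. For feature learning, Waber et al. [5] recently obtained a polynomial separation on symmetric multi-index models. The superpolynomial separation of convolutional from fully connected networks in [6] rests on locality.

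In this work we prove that group restricted networks can have an *exponential* advantage over conventional CNNs, for groups of constant size. A pattern may be easy to find by gradient descent in one orientation and almost invisible to it in another. A steerable layer learns the pattern where it is easy and thereby obtains it where it is hard. The restriction then lets the network use the two orientations differently.

We construct a single task on which every enlargement of the group, in any layer, lowers the attainable error by an exactly known amount. We further derive a law for the cost of learning arbitrary sparse targets. It shows that on invariant sparse targets the gain is at most polynomial. To our knowledge, these are the first superpolynomial separations for group restriction.

Several of our tools are known. Lower bounds from symmetries of the training algorithm go back to [7, 8], and our Lemma 1 is a variant of the alignment bound of Abbe and Boix-Adserà [9]. Parities and rapidly oscillating ridge functions are standard hard targets [10], and low-order hints are known to make parities learnable [11]. Training by one feature step followed by regression is analyzed in [12]. Our law for sparse targets extends the leap complexity of [13, 14] to steerable layers.

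## 2 Training group restricted steerable CNNs

Sections 2.1 and 2.2 fix the networks and the training model. Sections 2.3 and 2.4 state the lower and the upper bound on which our separations are built. All proofs are given in the appendices.

### 2.1 Steerable convolutions and group restrictions

Let $P$ be a centered $s\times s$ grid and $n=s^2$. The group $\mathrm D_4$ acts on $P$. For $H\le\mathrm D_4$, a kernel $\kappa$ on $P$ is *$H$-steerable* [1] if

$$\kappa(hp)=\rho_{\rm out}(h)\,\kappa(p)\,\rho_{\rm in}(h)^{-1}\qquad \forall h\in H,\ p\in P. \tag{1}$$

An orbit is *free* if it has $|H|$ elements. On a free orbit $Hp_j$, the matrix $\kappa(p_j)$ is unconstrained, and we take its entries as parameters. Conventional convolutions are the case $H=\{e\}$.

A *patch CNN* processes an image of side $s^L$ in $L$ stages. Each stage applies an $s\times s$ convolution of stride $s$ to some of its channels and may average pool channels over the same windows. It then applies an arbitrary subnetwork, shared over positions. An arbitrary head acts on the single position that remains.

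The network has *schedule* $G_1\ge\dots\ge G_L$ if the convolution of stage $\ell$ is $G_\ell$-steerable, for any field types. The head is unconstrained, which amounts to a last restriction to $\{e\}$.

### 2.2 Gradient training and its cost

Let $F_\theta$ be a network and $y$ a target. Norms and inner products of functions refer to the input distribution. The *error* is $\|F_\theta-y\|^2$.

A *trainer* is a randomized procedure. In each step it chooses parameters $\theta$, a set $J$ of layers and a noise level $\tau$, and receives the noisy gradient

$$\mathbb E_x\big[(F_\theta(x)-y(x))\,\nabla_JF_\theta(x)\big]+\mathcal N(0,\tau^2I).$$

The step costs

$$\max\big\{1,\ \mathbb E_x|\nabla_JF_\theta(x)|^2/\tau^2\big\}.$$

The trainer has *cost* $C$ if it always outputs its final parameters having spent at most $C$. For instance, $T$ steps with derivatives of norm at most $R\ge\tau$ cost at most $TR^2/\tau^2$. Our lower bounds hold with the same proofs if $\nabla_JF$ is clipped in norm, as in [9].

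Let $U$ be an orthogonal map of parameter space which preserves each layer. A trainer *commutes* with $U$ if its law is unchanged when $U$ is applied to its queries and output, and $U^{-1}$ to the answers. It is *index-free* if it commutes with all permutations within layers. Gradient descent, momentum and Adam are index-free, with any layerwise step sizes and weight decay, provided each layer is initialized i.i.d.

### 2.3 Symmetries of the training

Let $\Gamma$ be a compact group of transformations preserving the input distribution. A network and its trainer are *$\Gamma$-blind* if, for each $\gamma\in\Gamma$, the trainer commutes with some $U_\gamma$ satisfying $F_{U_\gamma\theta}=F_\theta\circ\gamma$ for all $\theta$.

**Lemma 1.** *Let $y=y_0+y_1$, where $y_0$ is $\Gamma$-invariant and, for uniformly random $\gamma\in\Gamma$,*

$$\mathbb E_\gamma\langle y_1\circ\gamma,f\rangle^2\le\alpha\|f\|^2\qquad\forall f\in L^2. \tag{2}$$

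*After $\Gamma$-blind training of cost $C$, the error is at most $\|y_1\|^2-\varepsilon$ with probability at most $\frac12\sqrt{\alpha C}+\alpha/\varepsilon$.*

A conventional layer is blind to all permutations of its window. An $H$-steerable layer is still blind to permutations of whole free orbits, but it ties the pixels within each orbit together. The more symmetric layer thus has the *less* symmetric training.

### 2.4 Transfer of filters between orientations

Let finite groups $G_1,\dots,G_L$ act orthogonally on $\mathbb R^n$, and let $x=(x_1,\dots,x_L)$ with $x_\ell\in\mathbb R^n$. We use one regular field per group, followed by a restriction and a residual head:

$$h_{\ell,g}=\langle gw_\ell,x_\ell\rangle\quad(g\in G_\ell),\qquad F=\langle a,h\rangle+\sum_{j=1}^Wc_j\operatorname{ReLU}\big(\langle u_j,h\rangle+b_j\big). \tag{3}$$

*Two-phase gradient descent* starts from $w=0$, $c=0$ and independent centered Gaussian $a,u,b$. It takes one step in $w$ and then trains $c$. It is index-free. The following guarantee allows for label noise and assumes no symmetry of the data.

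**Proposition 2.** *Fix the groups. Let $M\ge2$ bound $n$, $\mathbb E|x|^4$ and $\mathbb Ey^4$, and put*

$$v_\ell=\mathbb E[y\,x_\ell],\qquad \zeta=\big(\langle gv_\ell,x_\ell\rangle\big)_{\ell,\ g\in G_\ell}.$$

*There are hyperparameters, depending only on $M$, with the following property. For every $M$-Lipschitz function $\varphi$ with $|\varphi(0)|\le M$, two-phase gradient descent achieves*

$$\|F-y\|\le\|\varphi(\zeta)-y\|+1/M$$

*with probability at least $0.9$. The width and the cost are $M^{O(1)}$. The same holds for minibatch gradients without added noise, using $M^{O(1)}$ samples.*

The gradient reveals only the direction $v_\ell$. Its transformed copies are supplied by the constraint (1).

## 3 Separations

### 3.1 Restriction schedules

Fix a nontrivial $G\le\mathrm D_4$ of order $q$ and a depth $L$. Let $m=\Theta(n)$ be the number of free $G$-orbits in $P$, and let $k$ be the largest even integer with $k\le m/2$. For each scale $\ell$, choose a *template* $t_\ell\in\{0,\pm1\}^P$ with sum zero. Its support $S_\ell$ consists of $k$ pixels from distinct free orbits.

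The input $X$ is a single-channel image of independent uniform signs. We address the pixel at position $\sum_\ell s^{\ell-1}p_\ell$ by its digits $p=(p_1,\dots,p_L)\in P^L$. The response of template $\ell$ in orientation $g$ is

$$z_{\ell,g}=\sum_{p\in P^L}t_\ell(g^{-1}p_\ell)\,X(p).$$

It involves $N=kn^{L-1}$ pixels. The target depends linearly on the upright responses and oscillates in the others:

$$y=\frac1{\sqrt{Lq}}\sum_{\ell=1}^L\Big[\frac{z_{\ell,e}}{\sqrt N}+\sum_{g\ne e}\cos\Big(\frac\pi2z_{\ell,g}\Big)\Big]. \tag{4}$$

It has norm one.

**Theorem 3.** *Fix $G$, $L$ and $\varepsilon>0$, and let $n$ be large. For a schedule $G\ge G_1\ge\dots\ge G_L$ put*

$$\mathcal E=1-\frac1L\sum_{\ell=1}^L\frac{|G_\ell|}{|G|}.$$

*The following hold for the target (4), with an absolute constant $c_0>0$.*

1. *A patch CNN with this schedule reaches error at most $\mathcal E+\varepsilon$ by two-phase gradient descent, with probability at least $0.9$. Its size and cost are $n^{O(1)}$. Neither network nor trainer depends on the templates.*
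2. *Every patch CNN with this schedule, under every index-free trainer of cost at most $2^{c_0n}$, has error at least $\mathcal E-\varepsilon$ with probability at least $1-2^{-c_0n}$.*
3. *Every $G$-invariant function has error at least $2(q-1)/q^2$.*

The gap in part 2 is due to optimization alone. With $q$ fields per stage, a network with any schedule can compute all $z_{\ell,g}$, and hence $y$. Part 3 applies to networks which are never restricted. It also applies to the minimizer of the loss under label-preserving augmentation by $G$, since that minimizer is invariant.

Table 1 evaluates the theorem for a single reflection and five stages. The ordering agrees with the one measured in [1]. The comparison is only qualitative, as the tasks and groups differ.

| restriction to $\{e\}$ after layer | 0 | 1 | 2 | 3 | 4 | 5 | never |
|---|---|---|---|---|---|---|---|
| Theorem 3, $G=\mathrm D_1$ | 0.5 | 0.4 | 0.3 | 0.2 | 0.1 | 0 | $\ge0.5$ |
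| MNIST 12k error (%), $\mathrm D_{16}$ [1] | 0.82 | 0.79 | 0.74 | 0.73 | 0.72 | 0.68 | 1.68 |

*Table 1: Error as a function of the restriction depth.*

### 3.2 Overlapping kernels and noiseless training

The separation does not require disjoint windows. We call a network *conventional* if it sees its input only through one unconstrained convolution. Its later layers are arbitrary.

**Theorem 4.** *Fix $G\le\mathrm D_4$, an element $g\in G\setminus\{e\}$ and $\varepsilon>0$. Consider one of the following settings.*

1. *The image has $n$ scalar channels. The first convolution has any kernel size, zero padding or none, and stride at least two. The trainer is index-free.*
2. *The input consists of regular fields with $n$ channels in total. The first convolution has any kernel size and stride. The trainer is index-free.*
3. *The image is a single channel on an $s\times s$ torus, $n=s^2$, and $g$ is not the rotation by $\pi$. The first convolution is circular, with $s\times s$ kernels and stride one. The trainer commutes with orthogonal maps of this layer, as gradient descent from a centered i.i.d. Gaussian initialization does.*

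*In each setting there is a task with $\|y\|\le2$ which the restricted network (3) learns to error $\varepsilon$ at cost $n^{O(1)}$, with probability at least $0.9$. For some $c_1>0$, every conventional network trained at cost at most $2^{c_1n}$ has error at least $0.4$, with probability $1-2^{-\Omega(n)}$.*

The gradient noise can be replaced by a standard hardness assumption. *Learning parity with noise* (LPN) is the problem of recovering an unknown parity from uniform examples whose labels are flipped with probability $0.1$. Take $L=1$ and $g\neq e$ in Section 3.1, and let

$$y=z_{1,e}/\sqrt k+\xi\cos(\pi z_{1,g}/2), \tag{5}$$

where the independent sign $\xi$ is negative with probability $0.1$. The Bayes error is $0.36$, and the linear term alone has error $1$.

**Proposition 5.** *Fix $\varepsilon>0$. On the task (5), two-phase minibatch SGD on the network (3) reaches error $0.36+\varepsilon$ in polynomial time, with probability at least $0.9$. Suppose that LPN has no polynomial-time algorithm. Then no polynomial-time learner which is equivariant in law under pixel permutations reaches error $1-\varepsilon$ with probability $\frac12$ for all large $n$.*

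This covers plain SGD and Adam on conventional patch CNNs of polynomial size with i.i.d. initialization.

### 3.3 The cost of learning sparse targets

We now turn from particular tasks to all targets which depend on few pixels. Let a fixed group $H$ act freely on $n$ pixels, with $m=n/|H|$ orbits, and let $x$ be uniform on $\{\pm1\}^n$.

An *$H$-procedure* consists of a network and a trainer. The network sees $x$ only through an $H$-steerable layer spanning all pixels, and the trainer commutes with permutations of the $m$ parameter blocks $\kappa(p_j)$. The $\{e\}$-procedures are the conventional ones.

Write $y=\sum_S\hat y(S)\chi_S$ with $\chi_S=\prod_{i\in S}x_i$. Assume that $\|y\|\le1$ and that $y$ depends only on a union of orbits containing at most $k$ pixels, where $|H|\le k\le n/2$.

For a union of orbits $K$, let $r(S,K)$ be the number of orbits which meet $S\setminus K$. Call $K$ *$C$-stable* if

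$$\hat y(S)^2<\frac1C\binom m{r(S,K)}\qquad\text{for all }S\not\subset K. \tag{6}$$

Informally, no coefficient reaching outside $K$ is large enough to pay for the search of its new orbits. There is a smallest $C$-stable set $K_H(C)$, and we define

$$\mathcal E_H(C)=\sum_{S\not\subset K_H(C)}\hat y(S)^2 .$$

**Theorem 6.** *Let $C\ge1$.*

1. *Every $H$-procedure of cost $C$ has error at least $\mathcal E_H(100\cdot8^kC)-1/C$, with probability at least $0.9$.*
2. *An $H$-procedure of cost $2^{O(k)}C\log(2C)$, depending on $y$ only through $k$, has error at most $\mathcal E_H(C)+1/C$, with probability at least $0.9$.*

The procedure in part 2 uses a two-layer network. Its trainer selects filters greedily from gradient information and is not gradient descent.

### 3.4 Local versus global symmetry

Theorem 6 limits what steerability can gain on symmetric tasks.

**Corollary 7.** *In the setting of Section 3.3, let $y$ be $H$-invariant. Suppose that an $H$-procedure of cost $C$ reaches error $\eta$ with probability at least $\frac12$. Then a conventional procedure of cost $2^{O(k)}C^{|H|}\log(2C)$ reaches error $\eta+2/C$, with probability at least $0.9$.*

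The exponent $|H|$ is optimal. If $y$ is the parity of one orbit, then $\mathcal E_H(C)=0$ for $C\ge m$, while $\mathcal E_{\{e\}}(C)=1$ for $C<\binom n{|H|}$.

No such bound holds without invariance. Let $S$ consist of $j$ pixels in distinct orbits, let $g\ne e$, and take

$$y=(2j)^{-1/2}\sum_{i\in S}x_i+2^{-1/2}\chi_{gS}.$$

For $C\ge2jm$, every stable union of orbits contains $S$ and thus $gS$, so $\mathcal E_H(C)=0$. For the trivial group, $S$ is stable as long as $C<2\binom nj$, so $\mathcal E_{\{e\}}(C)\ge\frac12$. With $j=\lfloor\log n\rfloor$, Theorem 6 gives costs $n^{O(1)}$ and $n^{\Omega(\log n)}$. Among targets on $O(\log n)$ pixels, superpolynomial gains therefore occur, and they occur only for non-invariant targets.

## 4 Conclusions

The value of an equivariant layer is not bounded by any function of the order of its group, and it does not require a symmetric task. By carrying filters from easy orientations to hard ones, each additional steerable layer can remove an error which is otherwise exponentially expensive to remove.

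Our separating tasks are constructed, and our gradient descent guarantees use a layerwise schedule. The lower bounds do not cover small stride-one kernels on scalar images, nor trainers which are told the group action, for example by augmented pretraining. Whether this mechanism accounts for the gains on natural images remains an empirical question.

---

# Appendix

## A Proof of Lemma 1

The loss for $y\circ\gamma$ at $U_\gamma\theta$ equals the loss for $y$ at $\theta$. The two gradients are related by $U_\gamma$, and the noise is isotropic. Since the trainer commutes with $U_\gamma$, the final error has the same law for $y$ as for $y\circ\gamma=y_0+y_1\circ\gamma$. We may therefore draw $\gamma$ at random.

Let $\mathbb P_\gamma$ be the law of the whole run on $y\circ\gamma$, and $\mathbb P_0$ its law on $y_0$. A run has at most $C$ steps. Given a common past, the two answers in step $t$ are Gaussians with the same covariance. Their means differ by $\langle y_1\circ\gamma,\nabla_{J_t}F_{\theta_t}\rangle$. The chain rule gives

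$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_\gamma)=\mathbb E_0\sum_t\frac{|\langle y_1\circ\gamma,\nabla_{J_t}F_{\theta_t}\rangle|^2}{2\tau_t^2}.$$

Under $\mathbb P_0$ the run does not depend on $\gamma$. Applying (2) to each partial derivative bounds the average over $\gamma$ by $\alpha C/2$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $\frac12\sqrt{\alpha C}$.

It remains to bound the success probability under $\mathbb P_0$. Write $F-y_0=\lambda f$ with $\|f\|=1$. Minimizing over $\lambda$ gives

$$\|F-y\circ\gamma\|^2\ge\|y_1\|^2-\langle y_1\circ\gamma,f\rangle^2 .$$

By (2) and Markov's inequality, the subtracted term reaches $\varepsilon$ with probability at most $\alpha/\varepsilon$. ∎

We will often verify (2) as follows. Suppose that $\Gamma$ permutes the coordinates of a uniform Boolean input and that a set $T$ has at least $D$ images. Then Parseval's identity gives

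$$\mathbb E_\gamma\langle\chi_T\circ\gamma,f\rangle^2\le\|f\|^2/D. \tag{7}$$

## B Proof of Proposition 2

Call a quantity *polynomial* if it is at most $M^{O(1)}$. Put $Q=\sum_\ell|G_\ell|$ and $\delta=1/(10M)$. We first prove the claim with probability $0.95$ when every gradient is perturbed by an arbitrary vector of norm at most $\nu$. The inverse polynomial tolerance $\nu$ is chosen last.

**The feature step.** At initialization, $F=0$ and $\nabla_{w_\ell}F=\sum_ga_{\ell,g}\,g^{-1}x_\ell$. An unperturbed step of size one gives $w_\ell=\sum_ga_{\ell,g}\,g^{-1}v_\ell$. The resulting features are

$$h^\circ_{\ell,g}=\sum_{g'}a_{\ell,g'}\,\zeta_{\ell,\,gg'^{-1}},\qquad\text{or briefly}\qquad h^\circ=A\zeta .$$

The polynomial $\det A$ in $a$ is nonzero, since $A=I$ when $a_{\ell,g}=1_{g=e}$. Take $a$ standard Gaussian. With probability $0.99$, both $|a|$ and $\|A^{-1}\|$ are bounded by a constant depending only on the groups. Fix such an $a$.

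Then $\mathbb E|h^\circ|^4$ is polynomial. The function $\psi(h)=\varphi(A^{-1}h)-\langle a,h\rangle$ is $O(M)$-Lipschitz and satisfies

$$\langle a,h^\circ\rangle+\psi(h^\circ)=\varphi(\zeta).$$

**Approximation by the head.** We approximate $\psi(h^\circ)$ in four steps, each with $L^2$ error at most $\delta$. Fix a smooth $\vartheta:\mathbb R\to[0,1]$ which equals one on $[-1,1]$ and vanishes outside $[-2,2]$.

1. Let $\psi_1(h)=\psi(h)\vartheta(|h|/R)$. By the fourth moment bound, the error is at most a polynomial divided by $R$. A polynomial $R$ thus suffices. The Lipschitz constant and the Lebesgue $L^1$ norm of $\psi_1$ are polynomial.

2. Let $\psi_2$ be the convolution of $\psi_1$ with $\mathcal N(0,\rho^{-2}I)$. A polynomial $\rho$ suffices. Fourier inversion gives
$$\psi_2(h)=\mathbb E_u\operatorname{Re}\big(\lambda(u)e^{i\langle u,h\rangle}\big),\qquad u\sim\mathcal N(0,\rho^2I),\qquad|\lambda|\le\rho^Q\|\psi_1\|_{L^1}.$$

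3. Put $f_u(t)=\operatorname{Re}(\lambda(u)e^{it})\,\vartheta(t/B)$ and $\psi_3(h)=\mathbb E_uf_u(\langle u,h\rangle)$. Markov's inequality gives $|\psi_3(h)-\psi_2(h)|\le\sup|\lambda|\,\rho|h|/B$. A polynomial $B\ge1$ thus suffices.

4. Since $f_u$ has compact support, $f_u(t)=\int f_u''(-b)\operatorname{ReLU}(t+b)\,db$. The density of $\mathcal N(0,B^2)$ is at least $1/(20B)$ on $[-2B,2B]$. Hence
$$\psi_3(h)=\mathbb E_{u,b}\big[\omega(u,b)\operatorname{ReLU}(\langle u,h\rangle+b)\big],\qquad b\sim\mathcal N(0,B^2),$$
with $\sup|\omega|$ polynomial. Initialize $(u_j,b_j)$ from this law and put $c^*_j=\omega(u_j,b_j)/W$. The expected squared error of the resulting sum is at most a polynomial divided by $W$. For a polynomial $W$, the error is at most $\delta$ with probability $0.99$.

With probability $0.99$, the sum $\sum_j(|u_j|^2+b_j^2)$ is polynomial. The head with weights $c^*$ then has a polynomial Lipschitz constant. The actual features satisfy $|h-h^\circ|\le\sqrt Q\,\nu|x|$. For small $\nu$ we obtain

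$$\|F_{c^*}-y\|\le\|\varphi(\zeta)-y\|+5\delta .$$

**The regression phase.** The loss $\frac12\|F_c-y\|^2$ is a convex quadratic in $c$. On the events above, its Hessian is bounded by a fixed polynomial $\beta$. After $T$ exact steps of size $1/\beta$ from $c=0$, the loss exceeds its value at $c^*$ by at most $\beta|c^*|^2/(2T)$. For a polynomial $T$ this adds at most $\delta$ to $\|F-y\|$.

Each step is a non-expansive map, so the perturbations move the last iterate by at most $T\nu/\beta$. For small $\nu$ this adds at most another $\delta$.

**The gradient errors.** As long as the perturbations respect the tolerance, all iterates are polynomial. So are $\mathbb E|\nabla_JF|^2$ and, by the fourth moment assumption, the second moments of the per-sample gradients.

By Markov's inequality and a union bound, all perturbations respect the tolerance with probability $0.95$, provided $\tau$ is inverse polynomial or the batch size is polynomial. In the first case the cost is polynomial on these events. On the remaining events the trainer stops before exceeding this budget. ∎

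## C Proof of Theorem 3

The response $z_{\ell,g}$ has $N/2$ coefficients of each sign. It vanishes on the constant image and changes by $\pm2$ when one of its pixels is flipped. Therefore

$$\cos(\pi z_{\ell,g}/2)=\chi_{T_{\ell,g}},\qquad T_{\ell,g}=\{p:\ p_\ell\in gS_\ell\}.$$

These sets are distinct and have at least two elements. Responses at the same scale have disjoint supports. Responses at different scales are orthogonal because the templates sum to zero. Hence all functions $z_{\ell,g}/\sqrt N$ and $\chi_{T_{\ell,g}}$ together are orthonormal.

Let $y_0$ collect the terms of (4) with $g\in G_\ell$, including the linear ones, and let $y_1=y-y_0$. Then

$$\|y_1\|^2=\frac1{Lq}\sum_\ell\big(q-|G_\ell|\big)=\mathcal E .$$

**Part 1.** Carry an average pooled copy of the image through all stages. At stage $\ell$, convolve this copy to one regular field of $G_\ell$, using the kernel $\kappa(p)_g=w_\ell(g^{-1}p)$, which satisfies (1). Average pool this field in all later stages.

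The final features are those of (3), where $x_\ell(p')$ is the mean of the pixels whose $\ell$-th digit is $p'$. Since the templates sum to zero,

$$v_\ell=(LqN)^{-1/2}\,t_\ell,\qquad\langle gv_\ell,x_\ell\rangle=(LqN)^{-1/2}\,n^{1-L}z_{\ell,g}.$$

Thus $y_0=\varphi(\zeta)$ for an $n^{O(1)}$-Lipschitz function $\varphi$ with $\varphi(0)=O(1)$. Proposition 2 applies with $M=n^{O(1)}$.

**Part 2.** Let $p_j$ be the representatives of the free $G_\ell$-orbits used by the parameterization of stage $\ell$. A permutation $\sigma$ of those free orbits which avoid $S_\ell$ acts on $P$ by $hp_j\mapsto hp_{\sigma(j)}$, fixing all other pixels. Let it act on images through the $\ell$-th digit. Let $\Gamma$ be the product of these groups over $\ell$.

Such a permutation moves whole blocks of side $s^{\ell-1}$ without changing their contents. The earlier stages process these blocks separately and with shared weights. The input of stage $\ell$ is therefore permuted in the same way in every window. Average pooling ignores this permutation. For the convolution, it is equivalent to a permutation of the parameter blocks $\kappa(p_j)$. Index-free training is thus $\Gamma$-blind.

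The function $y_0$ is $\Gamma$-invariant. Indeed, the $\ell$-th factor of $\Gamma$ fixes $G_\ell S_\ell$ pointwise and does not affect the responses at other scales.

Let $g\notin G_\ell$. Since $S_\ell$ meets each of its free $G$-orbits once, $gS_\ell$ meets $k$ distinct free $G_\ell$-orbits, all of which avoid $S_\ell$. There are at least $2m-k\ge3k$ orbits of this kind. Hence $T_{\ell,g}$ has at least $\binom{3k}k\ge2^k$ images under $\Gamma$.

The function $y_1$ has at most $Lq$ terms and norm at most one. By Cauchy–Schwarz and (7), condition (2) holds with $\alpha=Lq\,2^{-k}$. At most $4s$ pixels lie in non-free orbits, so $k\ge n/17$ for large $n$. Lemma 1 gives the claim with $c_0=1/60$.

**Part 3.** A global transformation by an element of $G$ permutes the indices $g$ of the responses. The orthogonal projection of $y$ onto invariant functions is therefore

$$\frac1{\sqrt{Lq}}\sum_{\ell}\sum_{g\in G}\Big[\frac1q\,\frac{z_{\ell,g}}{\sqrt N}+\frac{q-1}q\,\chi_{T_{\ell,g}}\Big].$$

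Its squared norm is $(1+(q-1)^2)/q^2$. Its squared distance from $y$ is thus $2(q-1)/q^2$. ∎

## D Proofs of Theorem 4 and Proposition 5

In each setting of Theorem 4 we take $y=y_0+y_1$, where $y_0=\langle v,x\rangle$ for a unit vector $v$. The term $y_1$ is a cosine of an affine function of $\langle gv,x\rangle$, with frequency $O(\sqrt n)$, and is orthogonal to all linear functions.

Then $\mathbb E[yx]=v$, and Proposition 2 gives the upper bound, with the steerable convolution read at the center of the image. For the lower bound it suffices, by Lemma 1, to find $\Gamma$ with $\alpha=2^{-\Omega(n)}$ and to check $\|y_1\|^2\ge\frac12$.

**Setting 1.** Take an image of fixed even side with independent uniform signs. Choose a pixel $p$ of the central $2\times2$ block with $gp\ne p$, and a set $S$ of $k=\lfloor n/2\rfloor$ channels. Put

$$y_0=k^{-1/2}\sum_{i\in S}x_i(p),\qquad y_1=\prod_{i\in S}x_i(gp).$$

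The pixels $p$ and $gp$ lie in different residue classes modulo the stride. Let $\Gamma$ permute the channels simultaneously at all pixels in the class of $gp$. This fixes $y_0$.

Each position of the kernel reads from only one residue class. The action of $\Gamma$ is therefore equivalent to permuting input channels at certain kernel positions, and training is $\Gamma$-blind. By (7), we may take $\alpha=1/\binom nk$.

**Setting 2.** Take independent uniform signs on an image of fixed odd side. Let $S$ consist of the $e$-components of $k=\lfloor n/(2|G|)\rfloor$ fields. At the central pixel, put $y_0=k^{-1/2}\sum_{i\in S}x_i$ and $y_1=\chi_{gS}$.

Let $\Gamma$ permute the channels outside $S$, simultaneously at all pixels. This is equivalent to permuting input channels of the kernel. By (7), we may take $\alpha=1/\binom{n-k}k\le2^{-k}$.

**Setting 3.** Let $x$ be standard Gaussian on $\mathbb Z_s^2$. Each frequency pair $\{\omega,-\omega\}$ with $\omega\ne-\omega$ spans a real plane. Since $g\neq\pm I$ and $g^2=\pm I$, the map $g$ exchanges all but $O(s)$ of these planes in pairs. Choose one plane from each pair, giving $k=\Omega(n)$ planes. Let $v$ have squared norm $1/k$ in each of them, and put

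$$y_1=\cos\big(\sqrt n\,\langle gv,x\rangle\big),\qquad\text{so that}\qquad\|y_1\|^2\ge\tfrac12 .$$

Let $\Gamma$ rotate the $k$ partner planes independently. It fixes $v$. Its elements are orthogonal circular convolutions, so they can be absorbed into an orthogonal map of the first-layer kernels. Training is thus $\Gamma$-blind.

For independent $\gamma,\gamma'\in\Gamma$, the overlap $\mu=\langle\gamma^{-1}gv,\gamma'^{-1}gv\rangle$ is a mean of $k$ independent cosines of uniform angles. By Hoeffding's inequality, $|\mu|\le\frac12$ except with probability $2e^{-k/8}$. The Gaussian characteristic function gives

$$0\le\langle y_1\circ\gamma,\,y_1\circ\gamma'\rangle\le e^{-n(1-|\mu|)}.$$

The best constant in (2) is the norm of the operator $\mathbb E_\gamma\,(y_1\circ\gamma)\otimes(y_1\circ\gamma)$. Bounding it by the Hilbert–Schmidt norm yields $\alpha\le(e^{-n}+2e^{-k/8})^{1/2}$. ∎

**Proof of Proposition 5.** The conditional mean of $y$ is an $n^{O(1)}$-Lipschitz function of $\zeta$, so the first claim follows from Proposition 2.

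For the second, take LPN examples on $k$ bits, padding a smaller instance if necessary. Let $T$ be the secret set. We try each possible value of $|T|$.

Place the $k$ bits on pixels outside $S_1$ and fill all other pixels with fresh signs. Multiply the label by $k-|T|$ fixed fresh pixels outside $S_1$, which is possible as $n\ge3k$. Then add $z_{1,e}/\sqrt k$. For the correct guess, the resulting parity $\chi$ involves exactly $k$ pixels outside $S_1$. The examples are thus a pixel-permuted copy of (5).

An equivariant learner which succeeds on (5) succeeds on this copy. Let $f$ be its output minus the linear term, clipped to $[-1,1]$. Then $\mathbb E(f-\xi\chi)^2\le1-\varepsilon$, which implies $\langle f,\chi\rangle\ge\varepsilon/2$.

Given query access to a function bounded by one, the Goldreich–Levin algorithm [15] lists all parities with correlation at least $\varepsilon/2$ in time polynomial in $n$ and $1/\varepsilon$. Testing the listed parities on fresh examples recovers $T$. ∎

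## E Proofs of Theorem 6 and Corollary 7

Only sets with $\hat y(S)\ne0$ can violate (6). For these, $r(S,K)\le k/|H|\le m/2$, and $\binom mr$ increases with $r$ in this range.

If $S\not\subset K\cap K'$, then without loss of generality $S\not\subset K$, and $r(S,K\cap K')\ge r(S,K)$. Stable sets are therefore closed under intersection. The union of the orbits on which $y$ depends is stable. Hence $K_H(C)$ exists and is contained in this union.

**Lower bound.** Put $C_1=100\cdot8^kC$ and $K=K_H(C_1)$. Let $y_0=\sum_{S\subset K}\hat y(S)\chi_S$ and $y_1=y-y_0$. Let $\Gamma$ permute the orbits outside $K$, as in Appendix C. Then $y_0$ is invariant and every $H$-procedure is $\Gamma$-blind.

Let $K$ consist of $j$ orbits. Consider $S\not\subset K$ with $\hat y(S)\ne0$, and put $r=r(S,K)$. Since $j+r\le m/2$, the number of images of $S$ is at least

$$\binom{m-j}r\ge2^{-r}\binom mr\ge2^{-k}\,C_1\,\hat y(S)^2 .$$

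There are at most $2^k$ such sets. Cauchy–Schwarz and (7) give

$$\mathbb E_\gamma\langle y_1\circ\gamma,f\rangle^2\le2^k\sum_{S\not\subset K}\hat y(S)^2\,\mathbb E_\gamma\langle\chi_S\circ\gamma,f\rangle^2\le\frac{8^k}{C_1}\|f\|^2=\frac{\|f\|^2}{100\,C}.$$

Lemma 1 with $\varepsilon=1/C$ bounds the probability of a smaller error by $0.06$.

**Upper bound.** Use $2^k$ regular fields, restricted before the nonlinearity:

$$F=\sum_{j\le2^k}\sum_{g\in H}c_{j,g}\cos\big(\langle gw_j,x\rangle+b_{j,g}\big).$$

For $w_j=\frac\pi2 1_S$ and $b_{j,e}=-\frac\pi2|S|$, the unit $(j,e)$ computes $\chi_S$. At $c=0$, the derivative of the loss in $c_{j,e}$ is $-\hat y(S)$. One step with $\tau\le1$ thus estimates $\hat y(S)$ with Gaussian noise of variance $\tau^2$, at cost at most $4^k/\tau^2$.

Start with $K=\emptyset$. In each round, go in uniformly random order through all sets $S$ for which $r=r(S,K)$ satisfies

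$$r\ge1,\qquad\binom mr\le C,\qquad|K|+r|H|\le k .$$

Estimate $\hat y(S)$ with $\tau^2=\binom mr/(C\Lambda)$, where $\Lambda\ge1$ is chosen below. Accept $S$ if the estimate has modulus at least $\frac12\big(\binom mr/C\big)^{1/2}$. At the end of the round, add to $K$ all orbits which meet an accepted set. Stop when no set is accepted, and abort if $|K|>k$.

There are at most $k+1$ rounds and $k$ values of $r$. For each of them, at most $2^k\binom mr\le2^kC$ sets are tested. The total cost is therefore at most $k(k+1)\,8^kC\Lambda$.

An estimation error reaches the acceptance threshold with probability at most $2e^{-\Lambda/8}$. For a suitable $\Lambda=O(k+\log C)$, this never happens, with probability $0.95$. In that case, accepted sets have nonzero coefficients, so $K$ stays within the orbits on which $y$ depends. Moreover, every set violating (6) is tested, because $\hat y(S)^2\le1$, and is then accepted. The final $K$ is thus stable and contains $K_H(C)$.

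Finally, estimate the at most $2^k$ coefficients with $S\subset K$, using $\tau^2=2^{-k}/(20C)$. Output the resulting polynomial, with one field per set. This costs $2^{O(k)}C$. By Markov's inequality, the estimation adds at most $1/C$ to the error with probability $0.95$. If these sets are also processed in random order, the trainer commutes with all permutations of the orbit blocks. ∎

**Proof of Corollary 7.** Let $C_1=100\cdot8^kC$, $C_2=3^kC_1^{|H|}$ and $K=K_{\{e\}}(C_2)$. Since $y$ is invariant, $H$ permutes the sets which are $C_2$-stable for the trivial group. It therefore preserves the smallest one, so $K$ is a union of orbits.

Let $S\not\subset K$ have a nonzero coefficient, and put $r=r(S,K)$. Then $|S\setminus K|\le|H|r\le k\le n/2$. Using $(a/b)^b\le\binom ab\le(3a/b)^b$, we get

$$\hat y(S)^2<\frac1{C_2}\binom n{|H|r}\le\frac{3^k}{C_2}\Big(\frac mr\Big)^{|H|r}\le\Big[\frac1{C_1}\binom mr\Big]^{|H|}.$$

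As $\hat y(S)^2\le1$, this implies $\hat y(S)^2<\binom mr/C_1$. Hence $K$ is $C_1$-stable for $H$, and

$$\mathcal E_{\{e\}}(C_2)\le\mathcal E_H(C_1).$$

Part 1 of Theorem 6 gives $\mathcal E_H(C_1)\le\eta+1/C$. Part 2, applied to the trivial group with budget parameter $C_2$, completes the proof. ∎
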